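# A Near-Optimal Proximal Zeroth-order Algorithm using Learned Structured Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced finite-difference methods minimize an average of $n$ smooth black-box functions plus a convex, possibly non-smooth, term. Their known complexity is proportional to the dimension $d$, whether or not their directions are orthogonal. Without the non-smooth term, the dimension can be replaced by the trace of the Hessian. In this work, we determine what replaces it in the composite problem. Suppose that the curvature of each summand is bounded by its own unknown matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We propose a proximal algorithm that learns its orthogonal directions as it runs. On non-convex problems with initial gap $\Delta$, it reaches accuracy $\varepsilon$ with $\tilde{\mathcal O}(\sqrt n\sum_k\sqrt{\lambda_1\lambda_k}\,\Delta/\varepsilon)$ evaluations, plus an explicit learning cost. Both terms are optimal among all randomized algorithms, up to logarithms, whenever the first polylogarithmically many eigenvalues are comparable. The same holds under the Polyak-Łojasiewicz condition. As a consequence, a known convex regularizer can multiply the cost of a problem by $\tilde\Omega(d)$.

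## 1 Introduction

Many problems in machine learning ask to minimize an average of $n$ losses, together with a regularizer or a constraint, when only the values of the losses are available. Their cost is measured in function evaluations. Rando, Traoré, Molinari, Rosasco and Villa [1] asked whether orthogonal ("structured") directions reduce this cost for variance-reduced methods. Their algorithm, VR-SZD, performs well in experiments, but its complexity $\mathcal O(dn^{2/3}\varepsilon^{-1})$ is that of unstructured methods. Recursive variance reduction gives $\mathcal O(d\sqrt n\,\varepsilon^{-1})$ [2–4]. In both cases the algorithm periodically spends about $nd$ evaluations on a full gradient. Finding a cheaper replacement for this step is left open in [1].

For smooth unconstrained problems, the factor $d$ is often avoidable. Random directions pay for the trace of the Hessian rather than for the dimension [8–11], which is the usual explanation for their success on language models. The argument only needs a direction that is correlated with the gradient, and it breaks down when a proximal operator follows the step. This leaves two questions. Can any proximal method escape the factor $d$? If so, what quantity takes its place?

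We answer both. The leading cost is governed by $\|A\|^{1/2}\operatorname{tr}A^{1/2}$, where $A$ bounds the curvature. This quantity can be $d$ times smaller than $d\|A\|$ and about $\sqrt d$ times larger than $\operatorname{tr}A$.

**Contributions.**

- We introduce LSZD, a proximal finite-difference algorithm that computes one full gradient and afterwards works with learned orthonormal families. It knows only the largest eigenvalue. Up to logarithms, its cost never exceeds the best previous bound, and it can be smaller by a factor $d$ (Theorem 1).
- We prove a matching lower bound for all randomized algorithms with exact function values and full knowledge of the regularizer (Theorem 2). It includes the cost of learning the directions, and it needs only polylogarithmic dimension.
- We show that trace-dependent rates are impossible for general composite problems. If the Hessian is only known to have polylogarithmic rank at each point, the whole factor $d$ is necessary (Corollary 2).
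- We extend both bounds to the Polyak-Łojasiewicz setting (Theorem 3).

Section 2 describes the problem, the algorithm and earlier work. Section 3 states and discusses the results, and Section 4 concludes. Limitations and proofs are in the appendices.

## 2 Problem Setting & Algorithm

We study
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f:=\frac1n\sum_{i=1}^nf_i .$$
The functions $f_i$ are $L$-smooth and possibly non-convex, and $h$ is proper, closed and convex. An *evaluation* returns one exact value $f_i(x)$, at any $x\in\mathbb R^d$. We are given $x_0$ with $F(x_0)-\inf F\le\Delta$. Stationarity is measured by the gradient mapping
$$\mathcal G(x):=L\big(x-\operatorname{prox}_{h/L}(x-\nabla f(x)/L)\big).$$
As in [1], the goal is a point $\hat x$ with $\mathbb E\|\mathcal G(\hat x)\|^2\le\varepsilon$.

The algorithm estimates differences $\nabla f_i(x)-\nabla f_i(y)$ from the probes
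$$D(u):=\frac{f_i(x+\beta u)-f_i(x)-f_i(y+\beta u)+f_i(y)}{\beta},\qquad\|u\|=1 .$$
Let $\bar\jmath:=\lceil\log_2d\rceil$. For each $i$ and each level $j\in\{0,\dots,\bar\jmath\}$, it stores an orthonormal family $V_{i,j}$ of fewer than $2^j$ vectors, initially empty. It tries these families in turn, and checks each reconstruction along two random directions. After a failed check, it occasionally reads the whole vector and learns from it.

**Procedure Recover$(i,x,y,\theta)$**

1. If $L\|x-y\|\le\theta$, return $0$. Otherwise set $\beta=\theta/(2L\sqrt d)$.
2. For $j=0,\dots,\bar\jmath$:
   - (a) Compute $\hat v=\sum_{u\in V_{i,j}}D(u)u$.
   - (b) Draw independent uniform unit vectors $u_1,u_2$. If both satisfy $|D(u)-\langle\hat v,u\rangle|\le7\theta/\sqrt d$, return $\hat v$.
   - (c) With probability $p_j:=\min\{1,2^j/d\}$, do the following. Compute $\tilde v=\sum_{k=1}^dD(e_k)e_k$. If $\operatorname{dist}(\tilde v,\operatorname{span}V_{i,j})\ge\theta$, *insert* $\tilde v$ into $V_{i,j}$ by Gram–Schmidt, and empty $V_{i,j}$ if it now has $2^j$ elements. Return $\tilde v$.

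Recover is biased. The next procedure removes the bias exactly, so that the errors of different summands cancel in the average.

**Procedure Estimate$(i,x,y,\theta)$**

1. Draw an integer $\kappa\ge0$ with $\mathbb P(\kappa\ge l)=8^{-l}$.
2. For $l=0,\dots,\kappa$, in order, compute $Z_l=\operatorname{Recover}(i,x,y,4^{-l}\theta)$.
3. Return $Z_0+\sum_{l=1}^\kappa8^l(Z_l-Z_{l-1})$.

For an integer $t\ge1$, let $t^-$ be $t$ with its lowest non-zero binary digit set to zero.

**Algorithm 1. LSZD: Learned Structured Zeroth-order Descent**

1. **Input:** $x_0,L,\Delta,\varepsilon$ with $\varepsilon\le L\Delta$.
2. Set $N=\Delta/\varepsilon$, $\Lambda=\log_2(4ndLN)$, $T=\lceil16LN\rceil$ and $\theta=\sqrt{n\varepsilon}/(1100\Lambda)$.
3. Compute $g_0=\sum_{k=1}^d\beta_0^{-1}\big(f(x_0+\beta_0e_k)-f(x_0)\big)e_k$, with $\beta_0=\sqrt{\varepsilon/(10d)}/L$.
4. For $t=0,\dots,T-1$:
   - If $t\ge1$, set $g_t=g_{t^-}+\frac1n\sum_{i=1}^n\operatorname{Estimate}(i,x_t,x_{t^-},\theta)$.
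   - Set $x_{t+1}=\operatorname{prox}_{h/L}(x_t-g_t/L)$.
5. **Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

The sum in step 4 runs over all summands, but calls that stop at the first step of Recover cost nothing. Thus neither a batch size nor a number of directions has to be chosen.

**Notation.** The norm is Euclidean, $(e_k)$ is the canonical basis, and $\partial_v$ is the derivative along $v$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We always write $\Lambda=\log_2(4ndLN)$, and a tilde over $\mathcal O,\Omega,\Theta$ hides powers of $\Lambda$.

### 2.1 Related Works

**Variance-reduced Finite-difference Methods.** SVRG-type methods for the composite problem appear in [1, 5], and an incremental method without periodic full gradients in [6]. The best previous non-convex bound, $\mathcal O(nd+d\sqrt nL\Delta/\varepsilon)$, follows from recursive estimators with coordinate differences [2–4]. Our dyadic anchors $t^-$ are a form of nested variance reduction [7].

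**Curvature-dependent and Learned Directions.** We use the following known result for comparison. If $n=1$, $h=0$ and the nuclear norm of $\nabla^2f$ is everywhere at most $L_*$, then $\mathcal O(L_*\Delta/\varepsilon)$ evaluations suffice [10, 11]. Gradient sketching for non-separable regularizers was introduced in [12], and subspaces of variation are learned in [13–15].

The closest work is by Peng, Tang and Jia [10]. Building on [14], they expand and restart a search subspace. They also show that, for $n=1$ and $h=0$, deterministic methods pay about $d$ evaluations per discovered direction, while randomized methods avoid this cost. We show that a regularizer forces a cost of this kind on randomized methods too. Our volume argument resembles the analysis of greedy reduced bases [16], and the debiasing step is that of Rhee and Glynn [17].

**Lower Bounds.** Xia and Yuan [19] prove $\Omega(dL\Delta/\varepsilon)$ for one smooth function in high dimension. For first-order finite sums, $\Omega(\sqrt nL\Delta/\varepsilon)$ is proved in [20] by spreading a weak signal over all summands, an idea we also use. Sequential gates go back to [18], and recursive hard functions in low dimension appear in [21] and its references. We borrow the extractor argument of Chor and Goldreich [22] and a Gaussian mixture bound of Kakade and Ng [23]. To our knowledge, using the constraint set to decode the location of the next gate is new.

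*Table 1. Coefficient of $\Delta/\varepsilon$ in the number of evaluations, under Assumption 1 below and up to logarithms.*

| Algorithm | Directions | Coefficient | $h$ non-smooth |
|---|---|---|---|
| Gaussian two-point method on $f$ [10, 11] | unstructured | $n\sum_k\lambda_k$ | no |
| ZO-PSVRG+ [5] | unstructured | $n^{2/3}d\lambda_1$ | yes |
| VR-SZD [1] | random orthogonal | $n^{2/3}d\lambda_1$ | yes |
| Recursive estimators [2–4] | coordinate | $\sqrt n\,d\lambda_1$ | yes |
| **LSZD** | learned orthogonal | $\sqrt n\sum_k\sqrt{\lambda_1\lambda_k}$ | yes |

## 3 Main Results

Fix $L=\lambda_1\ge\dots\ge\lambda_d\ge0$, with $L>0$.

**Assumption 1 (Matrix smoothness).** Each $f_i$ is continuously differentiable. There is a matrix $A_i\succeq0$, whose $k$-th largest eigenvalue is at most $\lambda_k$ for every $k$, such that
$$|f_i(x+v)-f_i(x)-\langle\nabla f_i(x),v\rangle|\le\tfrac12\langle v,A_iv\rangle\qquad\text{for all }x,v .$$

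The matrices are unknown and may have unrelated eigenvectors. The choice $\lambda_k\equiv L$ is the smoothness assumption of [1]. For $N\ge1/L$, define
$$\tau:=\sum_{k=1}^d\sqrt{\lambda_1\lambda_k},\qquad s_k:=N\sqrt{\frac{\lambda_1\lambda_k}{n}},\qquad H:=\max_{k\le d}\min\{k,s_k\},$$
$$\mathcal C(N):=nd\,(1+H)+\sqrt n\,\tau N .$$
Note that $\sqrt n\,\tau N=n\sum_ks_k$.

### 3.1 Non-convex Setting

**Theorem 1 (Upper bound).** Let Assumption 1 hold and let $N=\Delta/\varepsilon\ge1/L$. Then Algorithm 1 satisfies $\mathbb E\|\mathcal G(\hat x)\|^2\le\varepsilon$, and its expected number of evaluations is at most $C\Lambda^3\,\mathcal C(N)$.

In the next theorem, an algorithm is any measurable, adaptive and randomized rule. It knows $x_0$, the function $h$ and all numerical parameters.

**Theorem 2 (Lower bound).** Let $N=\Delta/\varepsilon\ge10^4/L$ and $d\ge k_0:=\lceil1200\Lambda^2\rceil$. Suppose that, on every instance satisfying Assumption 1 with gap at most $\Delta$, an algorithm returns $\hat x$ such that $\|\mathcal G(\hat x)\|^2\le4\varepsilon$ with probability at least $2/3$. Then its worst-case expected number of evaluations is at least
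$$\frac{c}{\Lambda^4}\,\frac{\lambda_{k_0}}{\lambda_1}\,\mathcal C(N).$$
Moreover:

(i) the bound holds already for $C^\infty$ summands whose Hessians have rank at most $k_0$ at every point;

(ii) if all $A_i$ are known to equal $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, it holds with $nd+\sqrt n\,\tau N$ in place of $\mathcal C(N)$.

By Markov's inequality, Theorem 2 covers every algorithm with the guarantee of Theorem 1. Hence the minimax complexity is $\tilde\Theta(\mathcal C(N))$ whenever $\lambda_1/\lambda_{k_0}$ is polylogarithmic. The next two corollaries specialize the bounds.

**Corollary 1.** Under the conditions of Theorem 2, the minimax complexity is:

(i) $\tilde\Theta(nd+d\sqrt nLN)$ if $\lambda_k\equiv L$;

(ii) $\tilde\Theta\big(nd(1+\min\{r_0,LN/\sqrt n\})+r_0\sqrt nLN\big)$ if $r_0\ge k_0$ eigenvalues equal $L$ and the others vanish;

(iii) $\tilde\Theta\big(nd(1+\min\{d,(LN/\sqrt n)^{2/(2+\alpha)}\})+d^{\max\{0,1-\alpha/2\}}\sqrt nLN\big)$ if $\lambda_k=Lk^{-\alpha}$, for a fixed $\alpha>0$.

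The upper bound in (ii) holds for every $r_0\ge1$.

**Corollary 2 (Price of a regularizer).** Let $n=1$ and $f\in C^\infty$, under the conditions of Theorem 2.

(i) Let $A_1=\operatorname{diag}(L,L/2,\dots,L/d)$ be known. Then $\mathcal O(LN\log d)$ evaluations suffice if $h=0$, while $\tilde\Omega(\sqrt d\,LN)$ are necessary for general convex $h$.

(ii) Let $f$ be $L$-smooth, with Hessian of rank at most $k_0$ everywhere. Then $\mathcal O(k_0LN)$ evaluations suffice if $h=0$, while $\tilde\Omega(d\,LN)$ are necessary for general convex $h$.

**Remark 1 (Cheap proximal operators).** The main hard instances use the indicator of a fixed polytope with exponentially many vertices. Suppose instead that the algorithm accesses $h$ only through at most $\mathcal P\ge1$ proximal calls, as VR-SZD and LSZD do. Then Theorem 2 holds, with $\Lambda+\log_2\mathcal P$ in place of $\Lambda$, for regularizers whose proximal operator is a second-order cone program of size polynomial in $d$ and $LN$.

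**Discussion.** The two terms of $\mathcal C(N)$ have a direct meaning. Each gradient $\nabla f_i$ must be tracked to accuracy about $\sqrt{n\varepsilon}$, along a path of length about $\Delta/\sqrt\varepsilon$. Its $k$-th eigen-coordinate changes at rate at most $\sqrt{\lambda_1\lambda_k}$, so it needs about $s_k$ measurements. This gives $n\sum_ks_k$. In addition, about $H$ directions per summand are worth learning, at $d$ evaluations each.

Since $H\le s_1$ and $\tau\le dL$, we always have $\mathcal C(N)\le nd+2d\sqrt nLN$. Since $H^2\le\sum_ks_k$, the term $\sqrt n\,\tau N$ dominates once $\tau N\ge\sqrt nd^2$. For rank-one summands, such as the least-squares and logistic losses used in [1], this term equals the first-order complexity $\sqrt nLN$. Corollary 1(iii) gives the same conclusion for full-rank spectra with $\alpha\ge2$.

Corollary 2 shows the limits of such savings. The trace does not govern composite problems. Low rank at each point does not help either: the directions of curvature must be stable enough to be learned.

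### 3.2 Non-convex Polyak-Łojasiewicz Setting

We use the condition of [1], with stepsize $1/L$ and restricted to $\operatorname{dom}h$.

**Assumption 2 (Revised Polyak-Łojasiewicz).** For some $\mu\in(0,L]$ and all $x\in\operatorname{dom}h$, we have $\|\mathcal G(x)\|^2\ge2\mu(F(x)-\inf F)$.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\varepsilon\le\Delta/2$, and set $N=1/\mu$.

(i) For $l=0,\dots,\lceil\log_2(\Delta/\varepsilon)\rceil-1$, run Algorithm 1 with gap $2^{-l}\Delta$ and accuracy $2^{-l}\mu\Delta$, starting from the last iterate of the previous run. The final iterate $x$ satisfies $\mathbb E[F(x)-\inf F]\le\varepsilon$. The expected number of evaluations is at most $C\Lambda^3\,\mathcal C(1/\mu)\log(\Delta/\varepsilon)$.

(ii) If $L/\mu\ge10^4$, $d\ge k_0$ and $\varepsilon\le\mu\Delta/(2L)$, every algorithm with this guarantee needs $c\Lambda^{-4}(\lambda_{k_0}/\lambda_1)\,\mathcal C(1/\mu)$ expected evaluations on some instance.

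**Discussion.** The same function $\mathcal C$ describes both settings, with $1/\mu$ in the role of $\Delta/\varepsilon$. In particular, the effective condition number is $\tau/\mu$ rather than $dL/\mu$.

## 4 Conclusions

We characterized, up to logarithms, the evaluation complexity of non-convex composite finite sums in terms of the spectrum of their curvature bounds. Learned orthogonal directions attain it with a single full gradient of $f$. Two questions remain: whether particular regularizers, such as the $\ell_1$ norm, allow better rates, and how much memory is needed to attain $\mathcal C(N)$.

## Appendix A. Limitations

We count only evaluations, and we assume that they are exact. LSZD may store $\mathcal O(nd^2)$ numbers, its constants are not optimized, and we have not tested it numerically. The lower bound is a worst case over regularizers. It loses the factor $\lambda_1/\lambda_{k_0}$, so it does not match the upper bound when the spectrum collapses within its first $k_0$ eigenvalues. The two parts of Theorem 3 also differ by $\log(\Delta/\varepsilon)$.

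## Appendix B. Preliminary Results

**Lemma 1.** Under Assumption 1, for all $x,y,u$,
$$|\langle\nabla f_i(x)-\nabla f_i(y),u\rangle|\le\sqrt L\,\|A_i^{1/2}u\|\,\|x-y\|.$$

*Proof.* Mollification preserves the assumption, so we may take $f_i\in C^2$, with $-A_i\preceq\nabla^2f_i\preceq A_i$. Polarization gives $2|\langle u,\nabla^2f_i\,v\rangle|\le\langle u,A_iu\rangle+\langle v,A_iv\rangle$. Replacing $(u,v)$ by $(tu,v/t)$ and optimizing over $t$ gives $|\langle u,\nabla^2f_i\,v\rangle|\le\|A_i^{1/2}u\|\|A_i^{1/2}v\|$. Integrate along the segment from $y$ to $x$. ∎

**Lemma 2.** If $u$ is a uniform unit vector and $z\ne0$, then $\mathbb E\langle u,z\rangle^2=\|z\|^2/d$ and $\mathbb P(\sqrt d\,|\langle u,z\rangle|\le t\|z\|)\le t$ for $t>0$.

*Proof.* The identity follows from symmetry. For $d\ge3$, a coordinate of $u$ has density at most $\sqrt{d/(2\pi)}$. For $d=2$ and $t<1$, the probability is $\frac2\pi\arcsin(t/\sqrt2)\le t$. The case $d=1$ is immediate. ∎

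**Lemma 3.** Let $x\in\operatorname{dom}h$, $x^+=\operatorname{prox}_{h/L}(x-g/L)$ and $\xi=g-\nabla f(x)$. Then
$$F(x^+)\le F(x)-\tfrac L4\|x^+-x\|^2+\tfrac1L\|\xi\|^2,\qquad\|\mathcal G(x)\|^2\le2L^2\|x^+-x\|^2+2\|\xi\|^2 .$$
Moreover, $\|\mathcal G(x)\|^2\le2L(F(x)-\inf F)$.

*Proof.* Since $L(x-x^+)-g\in\partial h(x^+)$, smoothness gives
$$F(x^+)\le F(x)-\tfrac L2\|x^+-x\|^2-\langle\xi,x^+-x\rangle.$$
Young's inequality yields the first claim, and the case $\xi=0$ yields the last. The second follows from non-expansiveness of the proximal operator. ∎

**Lemma 4.** There are $2^m$ unit vectors in $\mathbb R^{6m}$ with pairwise inner products at most $1/2$, and hence pairwise distances at least $1$.

*Proof.* Choose normalized sign vectors greedily. By Hoeffding's inequality, each choice excludes a fraction at most $e^{-6m/8}\le2^{-m}$ of all sign vectors. ∎

### B.1 Auxiliary Results for the Upper Bound

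For a call with arguments $(i,x,y,\theta)$, write $v=\nabla f_i(x)-\nabla f_i(y)$. We call $\|x-y\|/\theta$ the *weight* of the call. Every probe satisfies $|D(u)-\langle v,u\rangle|\le L\beta=\theta/(2\sqrt d)$. If $\Pi$ is the projection onto $\operatorname{span}V_{i,j}$, it follows that
$$\|\hat v-\Pi v\|\le\theta/2,\qquad\|\tilde v-v\|\le\theta/2.\tag{1}$$

**Lemma 5 (Accuracy).** For any state of the families, the output $Y$ of Estimate satisfies $\mathbb EY=v$ and $\mathbb E\|Y-v\|^2\le10^4\Lambda\theta^2$. The expected total weight of its calls to Recover is $2\|x-y\|/\theta$.

*Proof.* Consider first Recover. If step 1 returns, the error is at most $\theta$. If test (b) succeeds, both random directions satisfy $\sqrt d\,|\langle v-\hat v,u\rangle|\le8\theta$. By Lemma 2, this has probability at most $64\theta^2/\|v-\hat v\|^2$. There are at most $\Lambda$ levels, and the last one always returns. Together with (1), this bounds the mean squared error of Recover by $65\Lambda\theta^2$.

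Now continue the calls of Estimate indefinitely. This defines a sequence $(Z_l)$, independent of $\kappa$, with $\|Z_l-v\|_{L^2}\le\sqrt{65\Lambda}\,4^{-l}\theta$. Therefore
$$Y-v=\sum_{l\ge1}\big(8^l\mathbf 1_{\kappa\ge l}-1\big)(Z_l-Z_{l-1}).$$
Each term has mean zero and $L^2$ norm at most $5\sqrt{65\Lambda}\,2^{-l/2}\theta$. These norms sum to less than $100\sqrt\Lambda\,\theta$. The last claim follows from $\sum_{l\ge0}8^{-l}4^l=2$. ∎

For $\eta>0$, define
$$\Gamma(\eta):=\sum_k\ln\max\{1,\sqrt{\lambda_1\lambda_k}/\eta\}\le\tau/\eta .$$

**Lemma 6 (Volume bound).** Suppose that $m$ vectors are inserted into an initially empty family, which is not emptied between the insertions. If the corresponding calls have total weight $\omega$, then $m\le2\Gamma(\eta)+2\eta\omega$ for every $\eta>0$.

*Proof.* Let $\tilde v_t,\theta_t,\omega_t$ be the inserted vectors, their tolerances and their weights. Each $\tilde v_t/\theta_t$ has distance at least $1$ from the span of its predecessors. Hence these vectors span a parallelepiped of $m$-dimensional volume at least $1$.

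Let $\Phi$ be obtained from $\sqrt LA_i^{1/2}/\eta$ by raising every eigenvalue below $1$ to $1$. Then $\|\Phi^{-1}\|\le1$ and $\sqrt L\|A_i^{1/2}\Phi^{-1}\|\le\eta$. By Lemma 1 and (1),
$$\|\Phi^{-1}\tilde v_t/\theta_t\|\le\eta\omega_t+\tfrac12 .$$
Since $\Phi\succeq I$, it multiplies $m$-dimensional volumes by at most $\det\Phi\le e^{\Gamma(\eta)}$. Hadamard's inequality and $\ln z\le z-1$ give
$$0\le\Gamma(\eta)+\sum_t\ln(\eta\omega_t+\tfrac12)\le\Gamma(\eta)+\eta\omega-m/2 .\qquad∎$$

**Lemma 7 (Amortized cost).** Fix $i$. Consider any adaptive sequence of calls to Recover, starting from empty families, whose expected total weight is at most $W$. For every $\eta>0$, the expected number of evaluations is at most
$$C\big(\Lambda\tau W+\Lambda d\,\Gamma(\eta)+d\eta W\big).$$

*Proof.* Let $X_j$ be the expected number of visits to level $j$. A visit costs at most $16\cdot2^j$ evaluations in expectation. Calls that pass step 1 have weight above $1/L$, so $X_j\le X_0\le LW\le\tau W$.

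Call a visit a *miss* if $\operatorname{dist}(\tilde v,\operatorname{span}V_{i,j})\ge\theta$, whether or not $\tilde v$ is computed. At any other visit, (1) gives $\|\hat v-v\|\le2\theta$. By Chebyshev's inequality, the test then fails with probability at most $2\cdot4/6.5^2<1/4$.

Let $I_j$ be the number of insertions at level $j<\bar\jmath$. A miss that fails the test causes an insertion with probability $p_j=2^j/d$. Thus $X_{j+1}\le X_j/4+\mathbb EI_j/p_j$. Multiplying by $2^{j+1}$ and summing gives
$$\sum_{j\le\bar\jmath}2^jX_j\le2X_0+4d\sum_{j<\bar\jmath}\mathbb EI_j.\tag{2}$$

Let $W_j$ be the total weight of the calls that insert at level $j$. The coin in (c) is tossed after the weight is fixed, so $\mathbb EW_j\le p_jW$. The insertions form complete batches of size $m=2^j$ and at most one incomplete batch. For a complete batch of weight $\omega$, Lemma 6 with parameter $4\tau/m$ gives $m\le16\tau\omega/2^j$. For the incomplete batch, use Lemma 6 with parameter $\eta$. Hence
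$$I_j\le16\tau W_j/2^j+2\Gamma(\eta)+2\eta W_j,$$
and so $d\,\mathbb EI_j\le16\tau W+2d\Gamma(\eta)+2^{j+1}\eta W$. Substitute this in (2), and use $\sum_{j<\bar\jmath}2^{j+1}\le4d$. ∎

### B.2 Auxiliary Results for the Lower Bound

The hard instance is a sequence of gates hidden in a space of polylogarithmic dimension. Entering a gate switches on a linear function of many other variables. The maximizer of that function over the feasible set lies in the next gate, but locating it takes many evaluations.

**Hiding one key.** Fix integers $r\ge1$ and $m\ge4r$. Let $\mathbb F$ be the field with $2^m$ elements, and let $\pi:\mathbb F\to\mathbb F_2^r$ be $\mathbb F_2$-linear and onto. Take families $w(\cdot):\mathbb F_2^r\to\mathbb R^{6r}$ and $z(\cdot):\mathbb F\to\mathbb R^{6m}$ as in Lemma 4.

A pair $(b,b')\in\mathbb F^2$ has *key* $w(\pi(bb'))$ and *word* $(z(b),z(b'))$. Words have norm $\sqrt2$ and mutual distances at least $1$. Define the polytope
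$$K:=\operatorname{conv}\big\{\big(w(\pi(bb')),z(b),z(b')\big):b,b'\in\mathbb F\big\}\subset\mathbb R^{6r}\times\mathbb R^{12m}.$$
Its diameter is less than $4$. Set
$$c_0:=(48\cdot10^4)^{-1},\qquad\nu^2:=c_0n/m,\qquad q:=\lfloor c_0nm/256\rfloor .$$
A *secret* consists of a uniform pair $(b,b')$, with word $z$, and $n$ *clues* $a_1,\dots,a_n$ drawn independently from $\mathcal N(z,\nu^2I)$.

**Lemma 8.** After at most $q$ adaptive measurements of the form $\langle a_i,y\rangle$, any guess of the key is correct with probability at most $2^{1-r}$.

*Proof.* We may take the strategy deterministic. Split each measurement into two, supported on the two halves of $\mathbb R^{12m}$. Orthonormalize each direction against those already used for the same $i$. Replace redundant or missing measurements by fresh ones, which is possible because $2q\le12mn$. This gives $2q$ answers $\xi=(\xi_j)$ that determine the original ones. Their density given the word $z$ is
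$$\varphi(\xi\mid z)=\prod_{j=1}^{2q}\frac1{\sqrt{2\pi}\,\nu}\exp\Big(-\frac{(\xi_j-\langle z,y_j\rangle)^2}{2\nu^2}\Big).$$
Here $y_j$ is a unit vector, supported on one half and determined by $\xi_1,\dots,\xi_{j-1}$. The formula defines a probability density for every $z\in\mathbb R^{12m}$.

Let $\bar\varphi$ be the mixture of these densities over $\mathcal N(0,\frac{16}mI)$. For a word $z$, change the mixing measure to $\mathcal N(z,\frac{16}mI)$ and apply Jensen's inequality:
$$\ln\bar\varphi(\xi)\ge\ln\varphi(\xi\mid z)-\frac{16q}{m\nu^2}-\frac{m\|z\|^2}{32}\ge\ln\varphi(\xi\mid z)-\frac m8.\tag{3}$$

For fixed $\xi$, the density factors as $\varphi_1(b)\varphi_2(b')$, with non-negative factors. For $0\ne\zeta\in\mathbb F_2^r$, the sign matrix $\big((-1)^{\zeta\cdot\pi(bb')}\big)_{b,b'}$ has orthogonal rows, so its norm is $2^{m/2}$. By (3),
$$\Big|4^{-m}\sum_{b,b'}(-1)^{\zeta\cdot\pi(bb')}\varphi_1(b)\varphi_2(b')\Big|\le2^{-m/2}\max\varphi_1\max\varphi_2\le2^{-m/2}e^{m/8}\bar\varphi(\xi)\le2^{-r}\bar\varphi(\xi).$$
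If the guess is $w(\hat\pi(\xi))$, the indicator of success equals $2^{-r}\sum_\zeta(-1)^{\zeta\cdot(\pi(bb')+\hat\pi(\xi))}$. The term $\zeta=0$ contributes $2^{-r}$ to its expectation. After integration over $\xi$, the other terms together contribute at most $2^{-r}$. ∎

**The tree.** Let $\mathsf T_0$ be a leaf. The tree $\mathsf T_j$ has a root of type $(j,1)$, whose right child has type $(j,2)$. Each of these two nodes has a copy of $\mathsf T_{j-1}$ as its left subtree. The right child of the second node is a leaf.

Fix $J\ge1$. The tree $\mathsf T_J$ has $S=2^{J+1}-2$ internal nodes. Number its elements from left to right as
$$\text{leaf }1,\ \text{node }1,\ \text{leaf }2,\ \dots,\ \text{node }S,\ \text{leaf }S+1 .$$
Thus leaf $t$ lies in the left subtree of node $t$ and in the right subtree of node $t-1$, when these exist. No type repeats along a path from the root. A node $t$ of type $(j,\cdot)$ has radius $R_t:=2^{j/2}$.

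Give each of the $2J$ types its own block of coordinates $(u,y)\in\mathbb R^{6r}\times\mathbb R^{12m}$. In $\mathbb R^d$, list all $u$-coordinates first, then all $y$-coordinates, then the unused ones. For $x\in\mathbb R^d$, let $(u^t,y^t)$ be the block of node $t$ divided by $R_t$. The feasible set is the non-random set
$$\mathcal K:=\{x:(u^t,y^t)\in K\text{ for every }t\}.$$

Draw an independent secret for each node $t$, with key $w_t$, word $z_t$ and clues $a_{t,i}$. Put $\bar a_t:=\frac1n\sum_ia_{t,i}$ and $\delta_t(x):=\|u^t-w_t\|$. *Gate $t$* is the set $\{\delta_t<1/2\}$.

Call the draw *good* if all keys are distinct and, for all $t$ and $i$,
$$\|\bar a_t-z_t\|\le1/100,\qquad\|a_{t,i}-z_t\|\le\sqrt n/100 .$$
Lemma 8 with no measurements, and the bound $\mathbb P(\chi^2_{12m}>48m)\le e^{-9m}$, give
$$\mathbb P(\text{not good})\le S^22^{-r}+S(n+1)e^{-9m}.\tag{4}$$
For a good draw, $\|\bar a_t\|\le2$, $\|a_{t,i}\|\le2\sqrt n$, and every point lies in at most $2J$ gates. Moreover,
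$$\langle\bar a_t,z_t-y\rangle\ge\tfrac1{32}\|u-w_t\|\qquad\text{for all }(u,y)\in K.\tag{5}$$
By convexity, it suffices to check (5) at the generating points of $K$. Both sides vanish at $(w_t,z_t)$. At any other, the left side is at least $\frac12\|z_t-y\|^2-\frac1{100}\|z_t-y\|\ge\frac1{16}$, and the right side is at most $\frac1{16}$.

**The functions.** Fix three $C^\infty$ functions:

- $\sigma:[0,\infty)\to[0,1]$ is non-increasing, equals $1$ on $[0,1/8]$, and vanishes on $[1/4,\infty)$;
- $\psi:[0,\infty)\to[0,1]$ is non-increasing, equals $1-4\delta^2$ for $\delta\le1/4$, and vanishes on $[3/8,\infty)$;
- $\chi:\mathbb R\to\mathbb R$ is the identity on $[-3,3]$, and $\chi,\chi',\chi''$ are bounded.

Let $M\ge\sqrt n$. To each subtree we attach functions $P_1,\dots,P_n$ and a number $B$. For leaf $S+1$, all are zero. For leaf $t\le S$,
$$P_i:=R_t\big(3+M\chi(\langle a_{t,i},y^t\rangle/M)\big),\qquad B:=6R_t .$$
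For node $t$, with superscripts $-$ and $+$ denoting its left and right subtrees,
$$P_i:=(1-\sigma(\delta_t))P_i^-+\sigma(\delta_t)(B^-+P_i^+)+R_t\psi(\delta_t),\qquad B:=B^-+B^++R_t.\tag{6}$$
Write $P:=\frac1n\sum_iP_i$, which satisfies the same recursion. Unless a subtree is specified, these symbols refer to the whole tree.

For a good draw and $x\in\mathcal K$, the arguments of $\chi$ lie in $[-3,3]$. At leaf $t$ we then have $P=R_t(3+\langle\bar a_t,y^t\rangle)\in[0,6R_t]$. By induction, $0\le P\le B$ on $\mathcal K$ for every subtree.

The radii in $\mathsf T_j$ sum to $\sum_{l=1}^j2^{j+1-l/2}\le5\cdot2^j$. The last leaf of a copy of $\mathsf T_j$ contributes at most $6\cdot2^{(j+1)/2}\le6\cdot2^j$ to $B$. Hence
$$B\le41R_t^2\qquad\text{for the subtree rooted at node }t.\tag{7}$$

Let $\Pi_0$ be the projection onto the $u$-coordinates. Let $\Pi_i$ be the projection onto the span of the clues $a_{1,i},\dots,a_{S,i}$, each placed in the block of its node.

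**Lemma 9 (Curvature).** There is an absolute constant $C_1\ge1$ such that, for a good draw and all $x,v\in\mathbb R^d$,
$$|\partial_v^2P_i(x)|\le C_1J\,\|v\|_*^2,\qquad\|v\|_*^2:=M\|\Pi_0v\|^2+\frac nM\|\Pi_iv\|^2 .$$
Moreover, $\nabla^2P_i(x)$ has rank at most $12rJ+2J+1$.

*Proof.* Since $\|a_{t,i}\|\le2\sqrt n$ and $R_t\ge1$, the function at a leaf satisfies
$$|P_i|\le CMB,\qquad|\partial_vP_i|\le C\sqrt M\|v\|_*,\qquad|\partial_v^2P_i|\le C\|v\|_*^2 .$$
By (6), the first bound passes to every subtree with the same constant. So (7) gives $|P_i^\pm|\le CMR_t^2$ at node $t$.

The first and second derivatives of $\sigma(\delta_t)$ and $\psi(\delta_t)$ along $v$ are at most $C\|v\|_*/(\sqrt MR_t)$ and $C\|v\|_*^2/(MR_t^2)$ in absolute value. Differentiating (6) gives
$$|\partial_vP_i|\le\max_\pm|\partial_vP_i^\pm|+C\sqrt MR_t\|v\|_* .$$
The radii along a path descending from node $t$ sum to at most $CR_t$. Hence $|\partial_vP_i^\pm|\le C\sqrt MR_t\|v\|_*$. Differentiating (6) twice now gives
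$$|\partial_v^2P_i|\le\max_\pm|\partial_v^2P_i^\pm|+C\|v\|_*^2 .$$
The depth of the tree is $2J$, which proves the first claim.

Near any point, all but at most $2J$ of the functions $\sigma(\delta_t)$ vanish identically. Leaf $t+1$ enters $P_i$ with a factor $\sigma(\delta_t)$. So $P_i$ depends locally only on the $12rJ$ $u$-coordinates and on at most $2J+1$ further linear forms. ∎

**Lemma 10 (Stationary points).** Let the draw be good. Suppose that $x^+\in\mathcal K$, $x\in\mathbb R^d$ and $g\ge0$ satisfy $\|x-x^+\|\le g$ and
$$\partial_vP(x^+)\le2g\|v\|\qquad\text{whenever }x^++v\in\mathcal K.\tag{8}$$
If $g<2^{-10}$, then $x$ lies in gate $S$. For any $g$, if $x\in\mathcal K$, then $B-P(x)\le2^{26+J}g^2$.

*Proof.* If $g\ge2^{-10}$, the second claim follows from (7). Assume $g<2^{-10}$.

Walk down from the root, evaluating at $x^+$. At node $t$, go left if $\delta_t>1/4$, go right if $\delta_t<1/8$, and stop otherwise. Near $x^+$, the function $P$ is the sum of a constant, the function of the subtree reached, and the terms $R_t\psi(\delta_t)$ of the nodes passed.

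Suppose that the walk ends at leaf $t\le S$ or at node $t$. Let $v$ move the block of node $t$ to $R_t(w_t,z_t)$ and leave the other blocks fixed. Then $x^++v\in\mathcal K$, $\|v\|\le4R_t$ and $\partial_v\delta_t=-\delta_t$.

- *Leaf $t$.* The walk went left at node $t$, so $\delta_t>1/4$. The other nodes passed use other blocks, and $\partial_v\psi(\delta_t)\ge0$. By (5), $\partial_vP\ge R_t\delta_t/32\ge R_t/128$.
- *Node $t$.* Its ancestors and descendant nodes use other blocks. Each leaf below it carries the number of node $t$, of a descendant or of an ancestor, or is leaf $S+1$. So the only such leaf that depends on this block is leaf $t$. By (5), $\partial_vP^-\ge0$, and $\partial_vP^+=0$. Also $\partial_v\sigma(\delta_t)\ge0$ and $B^-+P^+-P^-\ge0$. Therefore (6) gives $\partial_vP\ge8R_t\delta_t^2\ge R_t/8$.

Both cases contradict (8). So the walk reaches leaf $S+1$. This means that $\delta_t(x^+)<1/8$ for the two nodes $t\in\{S/2,S\}$ of type $(J,\cdot)$. Wherever these two inequalities hold,
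$$P=B-4R_S(\delta_{S/2}^2+\delta_S^2).\tag{9}$$

Fix one of these two nodes, and write its normalized block at $x^+$ as a convex combination of the generating points of $K$. Let $\alpha$ be the mass on points whose key is not $w_t$. Then $\delta_t\ge\langle w_t,w_t-u^t\rangle\ge\alpha/2$. Moving this mass to $(w_t,z_t)$ gives a feasible direction $v$ that takes $u^t$ to $w_t$, with $\|v\|\le8R_S\delta_t$. By (9), $\partial_vP=8R_S\delta_t^2$, so (8) yields $\delta_t(x^+)\le2g$.

It follows that $\delta_t(x)\le3g<1/8$ for both nodes. Thus $x$ lies in gate $S$, and (9) gives $B-P(x)\le72R_Sg^2$. ∎

**Lemma 11 (Progress).** Let an algorithm make at most $Q'$ evaluations of $P_1,\dots,P_n$ and output a point. Except with probability $S(Q'+1)2^{1-r}$, the following holds for every $t\ge2$. If an evaluated point or the output lies in gate $t$, then more than $q$ earlier evaluations lie in gate $t-1$.

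*Proof.* Fix $t$, and condition on the other secrets and on the algorithm's randomness. Simulate the algorithm with $\sigma(\delta_t)$ and $\psi(\delta_t)$ replaced by zero. The simulation produces the true sequence of points, up to and including the first one in gate $t$.

A simulated answer depends on secret $t$ only through leaf $t$, which enters with a factor $\sigma(\delta_{t-1})$. So it requires one measurement $\langle a_{t,i},y^t\rangle$ if the point lies in gate $t-1$, and none otherwise. Stop the simulation before it makes a $(q+1)$-th measurement.

The simulation produces at most $Q'+1$ points. For each, $u^t$ is at distance less than $1/2$ from at most one possible key. This gives at most $Q'+1$ guesses, and one of them is correct whenever the claim fails for $t$. Apply Lemma 8 and a union bound over the guesses and over $t$. ∎

## Appendix C. Proofs of the Main Results

### Proof of Theorem 1

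We allow a random starting point with $\mathbb E[F(x_0)-\inf F]\le\Delta$. Let $\xi_t:=g_t-\nabla f(x_t)$. Smoothness gives $\|\xi_0\|^2\le dL^2\beta_0^2/4=\varepsilon/40$.

Given the past, the $n$ calls to Estimate at time $t$ are independent, because they use separate families and separate random draws. By Lemma 5, $\xi_t-\xi_{t^-}$ has conditional mean zero and second moment at most $10^4\Lambda\theta^2/n$.

Every $t<T$ has at most $3\Lambda$ binary digits. Thus $\xi_t$ equals $\xi_0$ plus at most $3\Lambda$ martingale differences, and
$$\mathbb E\|\xi_t\|^2\le\frac\varepsilon{40}+\frac{3\cdot10^4\Lambda^2\theta^2}n\le\frac\varepsilon{20}.\tag{10}$$
Summing the first inequality of Lemma 3 gives
$$\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2\le\frac{4\Delta}L+\frac{T\varepsilon}{5L^2}\le\frac{9T\varepsilon}{20L^2}.\tag{11}$$
The second inequality of Lemma 3 then gives $\mathbb E\|\mathcal G(\hat x)\|^2\le\frac9{10}\varepsilon+\frac1{10}\varepsilon=\varepsilon$.

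We turn to the cost. By (11) and Cauchy–Schwarz, the expected length of the path is at most $T\sqrt\varepsilon/L\le17N\sqrt\varepsilon$. The intervals $[t^-,t)$ of a given length are disjoint, and there are at most $3\Lambda$ lengths. Hence
$$\mathbb E\sum_t\|x_t-x_{t^-}\|\le51\Lambda N\sqrt\varepsilon .$$
By Lemma 5, the expected total weight for each summand is at most $W=C\Lambda^2N/\sqrt n$.

Apply Lemma 7 with $\eta=(1+H)\sqrt n/N$. If $s_k>1+H$, the definition of $H$ forces $k\le H$. Since $s_k\le LN$,
$$\Gamma(\eta)=\sum_k\ln\max\{1,s_k/(1+H)\}\le H\Lambda .$$
Each summand therefore costs at most $C\big(\Lambda^3\tau N/\sqrt n+\Lambda^2d(1+H)\big)$. Multiply by $n$, and add the $n(d+1)$ evaluations used for $g_0$. ∎

### Proof of Theorem 2

All instances below satisfy the condition in (i). For later use, we also check that they satisfy Assumption 2 with $\mu=1/N$.

Let $Q$ be the worst-case expected number of evaluations. Stop the algorithm if it attempts more than $6Q$. By Markov's inequality, it still succeeds with probability at least $1/2$ on every admissible instance. Put $\vartheta:=\sqrt{\lambda_{k_0}/\lambda_1}$, which we may assume positive, and $r:=\lceil5\Lambda\rceil\le6\Lambda$.

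**Step 1: $Q\ge nd/12$.** Take $x_0=0$, $h=\frac L2\|\cdot\|^2$ and $f_i=\langle a_i,\cdot\rangle$, with independent $a_i\sim\mathcal N(0,\frac{1600n\varepsilon}dI)$. Let $\bar a$ be their average. Then $\mathcal G(x)=(Lx+\bar a)/2$, and Assumption 2 holds with constant $L/4\ge1/N$. By Markov's inequality, the gap $\|\bar a\|^2/(2L)$ is at most $\Delta$ with probability at least $0.9$. So the algorithm succeeds with probability at least $0.45$.

Suppose that $6Q\le nd/2$. Given the transcript and the algorithm's randomness, the $a_i$ are independent, and each keeps its Gaussian law on the orthogonal complement of its queries. Hence $Z:=L\hat x+\bar a$ is conditionally Gaussian, with a covariance $\Sigma$ of trace at least $800\varepsilon$. Whatever its mean,
$$\mathbb P(\|Z\|^2\le16\varepsilon)\le e\,\mathbb Ee^{-\|Z\|^2/(16\varepsilon)}\le e\det\Big(I+\frac\Sigma{8\varepsilon}\Big)^{-1/2}\le\frac e{10}<0.45 .$$
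This is a contradiction.

**Step 2: the tree instances.** Put $c_1:=2^{-30}/C_1$. Let the integers $k_0\le k\le d$, $J\ge1$ and $m\ge4r$ satisfy
$$J2^J\le c_1\vartheta s_k,\qquad24Jm\le d/2,\qquad\min\{24Jm,2^{J+1}\}\le k/2.\tag{12}$$
We claim that
$$Q\ge c\,nm2^J/J.\tag{13}$$

We have $2^J\le LN$, so $J\le\Lambda$ and $12rJ+2J+1\le k_0/4$. In particular, all blocks fit in $\mathbb R^d$. Set
$$M:=\sqrt{\frac{n\lambda_{k_0}}{\lambda_k}},\qquad\lambda_*:=\frac1{C_1J}\sqrt{\frac{\lambda_{k_0}\lambda_k}n},\qquad\rho:=\frac{2^{12}\sqrt\varepsilon}{\lambda_*}.$$
Then $M\ge\sqrt n$ and $\lambda_*\le L$, and (12) gives $2^{30+J}\le\lambda_*N$. Let
$$f_i(x):=-\lambda_*\rho^2P_i(x/\rho),$$
let $h$ be the indicator of $\rho\mathcal K$, and let $x_0$ be a fixed feasible point. For a good draw, this instance has the following properties.

*Smoothness.* By Lemma 9, the inequality in Assumption 1 holds with $A_i=\lambda_{k_0}\Pi_0+\lambda_k\Pi_i$. The two projections are orthogonal to each other, with ranks at most $k_0/4$ and $k/2$. So the eigenvalue condition holds. If $24Jm\le k/2$, we even have $A_i\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Lemma 9 also gives the rank bound in (i).

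*Gap.* By (7), the gap is at most $41\cdot2^J\lambda_*\rho^2\le2^{30+J}\varepsilon/\lambda_*\le\Delta$.

*Stationarity.* For any $x$, let $x^+:=x-\mathcal G(x)/L\in\rho\mathcal K$. For every feasible direction $v$ at $x^+$, optimality of the projection gives $\langle\nabla f(x)-\mathcal G(x),v\rangle\ge0$. Since $\nabla f$ is $L$-Lipschitz, $\langle\nabla f(x^+),v\rangle\ge-2\|\mathcal G(x)\|\|v\|$. Thus Lemma 10 applies to $x/\rho$ and $x^+/\rho$, with $g=\|\mathcal G(x)\|/(\lambda_*\rho)$.

If $\|\mathcal G(x)\|^2\le4\varepsilon$, then $g\le2^{-11}$, so $x/\rho$ lies in gate $S$. Moreover, every feasible $x$ satisfies
$$F(x)-\inf F\le2^{26+J}\|\mathcal G(x)\|^2/\lambda_*\le\tfrac N2\|\mathcal G(x)\|^2,$$
which is Assumption 2 with $\mu=1/N$.

To prove (13), we may assume $Q\le nd2^J$. We have $S\le2LN$ and $2^r\ge(4ndLN)^5$. So the probability in (4) is at most $0.01$, and the exceptional probability in Lemma 11, with $Q'=\lfloor6Q\rfloor$, is at most $0.1$. With positive probability, the draw is good, the algorithm succeeds, and the conclusion of Lemma 11 holds.

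On this event, the rescaled output lies in gate $S$. By downward induction, each of the gates $1,\dots,S-1$ contains at least $q+1$ evaluations. A point lies in at most $2J$ gates, so
$$2J\cdot6Q\ge(S-1)(q+1)\ge2^{J-1}c_0nm/256 .$$
This proves (13).

**Step 3: two choices of parameters.** Fix $k_0\le k\le d$.

First, take the largest integer $J$ with $2^J\le c_1\vartheta s_k/\Lambda$. If $J\ge1$, then $J\le\Lambda$, and $m=\lfloor k/(48J)\rfloor\ge4r$ satisfies (12). So (13) gives
$$Q\ge c\,\Lambda^{-3}\,nk\,\vartheta s_k.\tag{14}$$

Second, take the largest integer $J$ with $2^J\le\min\{k/4,c_1\vartheta s_k/\Lambda\}$. If $J\ge1$, then $m=\lfloor d/(48J)\rfloor$ satisfies (12), and
$$Q\ge c\,\Lambda^{-3}\,nd\min\{k,\vartheta s_k\}.\tag{15}$$

If $J<1$ in either case, then $\vartheta s_k<2\Lambda/c_1$, and the corresponding bound follows from Step 1.

**Step 4: conclusion.** For $k<k_0$, we have $s_k\le s_1=s_{k_0}/\vartheta$. Also $\sum_{k=k_0}^d1/k\le\Lambda$. Hence
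$$\sum_ks_k\le(\vartheta^{-1}+\Lambda)\max_{k\ge k_0}ks_k,\qquad H\le\vartheta^{-2}\max_{k\ge k_0}\min\{k,\vartheta s_k\}.$$
Together with Step 1, (14) and (15), this gives $Q\ge c\Lambda^{-4}\vartheta^2\,\mathcal C(N)$. Step 1 and (14) use only instances for which $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ is a valid curvature bound. This proves (ii). ∎

### Proof of Corollaries 1 and 2

In each case of Corollary 1, $\lambda_1/\lambda_{k_0}$ is polylogarithmic, so it suffices to evaluate $\mathcal C(N)$. In (i) and (ii), $\tau=r_0L$ and $H=\min\{r_0,s_1\}$, with $r_0=d$ in (i). In (iii), $s_k=s_1k^{-\alpha/2}$. Thus $1+H$ has order $1+\min\{d,s_1^{2/(2+\alpha)}\}$, and $\tau=L\sum_kk^{-\alpha/2}$.

The upper bounds of Corollary 2 follow from the nuclear-norm result quoted in Section 2.1, with $L_*=\operatorname{tr}A_1$ and $L_*=k_0L$. The lower bounds are Theorem 2(ii) with $\lambda_k=L/k$, and Theorem 2(i) with $\lambda_k\equiv L$. ∎

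### Proof of Remark 1

Step 1 is unchanged. In the tree instances, take $x_0=0$ and replace $K$ by
$$K':=\operatorname{conv}\big(K_0\cup\{(w_t,z_t):t\le S\}\big),\qquad K_0:=\{(u,y):\|u\|\le1,\ \|y\|\le1.35\}.$$
Projection onto $K'$ is a second-order cone program of size $\mathcal O(dS)$. Inequality (5) persists, because on $K_0$ its left side is at least
$$2-1.35\sqrt2-(\sqrt2+1.35)/100\ge1/16 .$$
The range bounds, Lemma 9 and the walk argument of Lemma 10 are therefore unchanged. The walk argument gives $\delta_S(x)<1/8+g$, which places a successful output in gate $S$.

It remains to adapt Lemma 11. A proximal call consists of $2J$ projections onto $K'$. In the simulation for node $t$, answer them using the hull without $(w_t,z_t)$. Let $p$ be a simulated projection, and let $(\zeta_u,\zeta_y)$ be the queried point minus $p$. If $p$ differs from the true projection, then
$$\langle\zeta_u,w_t\rangle+\langle\zeta_y,z_t\rangle>\langle(\zeta_u,\zeta_y),p\rangle\ge\|\zeta_u\|+1.35\|\zeta_y\| .$$
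Hence $\langle\zeta_y,z_t\rangle>1.35\|\zeta_y\|$, and $\sqrt2\,\zeta_y/\|\zeta_y\|$ is at distance less than $1/2$ from $z_t$. This identifies the word, and so the key.

Each projection thus adds one guess, which is correct if the simulation first deviates there. Lemma 11 follows with $Q'+1+2J\mathcal P$ guesses. The larger value of $\Lambda$ absorbs this change in the union bound. ∎

### Proof of Theorem 3

(i) Every run has $N=1/\mu$. Suppose that a run with gap parameter $\Delta'$ starts from a point whose expected gap is at most $\Delta'$. Lemma 3 gives
$$F(x_{t+1})\le F(x_t)-\frac1{8L}\|\mathcal G(x_t)\|^2+\frac5{4L}\|\xi_t\|^2 .$$
By (10), $\mathbb E\|\xi_t\|^2\le\mu\Delta'/20$. Assumption 2 and $T\ge16L/\mu$ then give
$$\mathbb E[F(x_T)-\inf F]\le\Big(1-\frac\mu{4L}\Big)^T\Delta'+\frac{\Delta'}4\le\frac{\Delta'}2 .$$
The accuracy claim follows by induction. The proof of Theorem 1 bounds the expected cost of each run by $C\Lambda^3\mathcal C(1/\mu)$.

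(ii) By Lemma 3, such an algorithm satisfies $\mathbb E\|\mathcal G(\hat x)\|^2\le2L\varepsilon\le\mu\Delta$. The instances in the proof of Theorem 2, for accuracy $\mu\Delta$, satisfy Assumption 2 with constant $\mu$. That proof therefore gives the stated bound, with $N=1/\mu$. ∎
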